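# Which Optimal Policy? The Implicit Bias of Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient attains the optimal value of every finite discounted Markov decision process (MDP) with a full-support start distribution. When several policies are optimal, this does not tell us which one is learned. We determine it, for exact gradients and every constant step size. For a generic start distribution we prove three results: (i) from almost every initialization, the iterates converge and become deterministic at every state that affects the objective; (ii) the limits reached with positive probability are exactly the *novelty-averse* optimal policies, which break ties by avoiding rarely visited states where mistakes are possible; and (iii) ties are broken in a cascade on the time scales $t,\log t,\log\log t,\dots$, with explicit leading constants. Ordinary policy gradient therefore has the opposite bias to natural policy gradient, which favors optimal policies of high entropy.

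## 1 Introduction

**Convergence in value.** The theory of softmax policy gradient (PG) is mostly a theory of values. The value converges to the optimum (Agarwal et al., 2021), at rate $\Theta(1/t)$ (Mei et al., 2020), for every constant step size (Liu et al., 2024).

**Why the limit matters.** Tasks with sparse or binary rewards typically have many optimal policies. These can differ greatly in how diverse their behavior is and in which states they visit. The reward does not choose among them, so the optimizer does. In classification, this choice is described by max-margin theorems (Soudry et al., 2018). To our knowledge, no counterpart is known for ordinary softmax PG in MDPs.

**The central question.**

> *When an MDP has several optimal policies:*
> 1. *do the PG iterates converge,*
> 2. *which policies can be their limit, and*
> 3. *how quickly are the alternatives discarded?*

The usual tools do not answer this. The objective is nonconcave, the logits diverge, and the advantages of all optimal actions tend to zero.

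**Our answer: a cascade of novelty penalties.** Late in training, each state with a suboptimal action contributes about $\kappa_s/(\eta t)$ to the loss. Here $\eta$ is the step size, and $\kappa_s$ depends only on numbers of actions. If the state has visitation $d_s$, each visit costs about $\kappa_s/(\eta t\,d_s)$. This cost vanishes, but its sum over $t$ diverges. On the time scale $\log t$, PG therefore solves a second MDP with reward

$$-\kappa_s/d_s ,$$

which is a count-based exploration bonus with its sign reversed. Mistakes in the second MDP create a third on the time scale $\log\log t$, and so on.

**Contributions.**

1. **Limits from every initialization.** At all states with a suboptimal action the policy converges, and its limit is a weighted analytic center of a face of the occupancy polytope (Theorem 4.1).
2. **An exact selection rule.** For generic start distributions, a finite test identifies the policies reached with positive probability (Theorem 4.2).
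3. **Rates for every action.** We find the decay rate of every discarded action. The policy can converge as slowly as any iterated logarithm while the value converges at rate $1/t$.

**Road-map.** Section 2 reviews earlier work. Section 3 defines the cascade, Section 4 states the results, and Section 5 draws consequences. Appendices A–D contain the proofs.

## 2 Related Work

**From global convergence to rates.** Beyond the results above, Li et al. (2021) show that PG can need exponential time to approach the optimal value. Recent analyses often remove ties, either by entropy regularization (Chen et al., 2026) or by assuming a unique best action (Wang et al., 2026). Robertson et al. (2025) allow ties and prove that REINFORCE approaches the optimal set.

**Selection by other update rules.** Natural actor-critic is biased toward optimal policies of high entropy (Hu et al., 2022). The natural gradient flow converges to a generalized maximum-entropy optimal policy (Müller and Çaycı, 2024). Both analyses use a mirror-descent structure that ordinary PG lacks. For STaR on a single prompt, Ruiz Luyten and van der Schaar (2026) show that the log-ratio of two correct outputs reinforces itself. Such log-ratios are among the unstable directions in our proof.

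**Implicit bias and saddle avoidance.** Iterated logarithms occur for logistic regression on degenerate data (Soudry et al., 2018), where the loss is convex. Gradient descent avoids strict saddles from almost every initialization (Lee et al., 2019). Our saddles lie at infinity, and the iterates are not known in advance to converge. We therefore use invariant cones and a volume argument in the spirit of Bowen and Ruelle (1975).

## 3 The Tie-Breaking Cascade

### 3.1 Learning Dynamics

Fix finite sets $\mathcal S$ and $\mathcal A$, rewards $r_{sa}$, transition rows $P_{sa}$, a discount $\gamma\in(0,1)$, and a start distribution $\mu$ with all $\mu_s>0$. For a policy $\pi$ with transition matrix $P_\pi$, put

$$R_\pi=(\mathrm{Id}-\gamma P_\pi)^{-1},\qquad d^\pi=\mu R_\pi,\qquad q^\pi_{sa}=d^\pi_s\pi_{sa}.$$

Then $\mu_s\le d_s^\pi\le 1/(1-\gamma)$. Let $\pi_\theta(a\mid s)\propto e^{\theta_{sa}}$ and $\ell(\theta)=\mu(V^\star-V^{\pi_\theta})$. For any constant $\eta>0$, PG is

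$$\theta_{t+1}=\theta_t-\eta\nabla\ell(\theta_t),\qquad \pi_t=\pi_{\theta_t}.$$

We also use the row vector

$$D^\pi_{sa}=\gamma\bigl(P_{sa}-P_\pi(s,\cdot)\bigr)R_\pi .$$

It is the change in discounted visits caused by playing $a$ once at $s$ and following $\pi$ afterwards.

### 3.2 Novelty-Averse Policies

**Definition 3.1 (Cascade).** Let $\sigma$ be a deterministic optimal policy. Start from the gaps $\Delta^1_{sa}=V^\star(s)-Q^\star(s,a)$.

Suppose $\Delta^j$ is defined at the states outside $N_1\cup\dots\cup N_{j-1}$. Let $I_j$ be the set of pairs with $\Delta^j_{sa}\ne0$, and let $N_j$ be the set of states occurring in $I_j$. For $s\in N_j$, let $m_s$ be the number of these pairs at $s$, and put $\kappa_s=m_s/(m_s+1)$. Define

$$\varphi^j_s=\begin{cases}\kappa_s/d^\sigma_s,&s\in N_j,\\0,&\text{otherwise,}\end{cases}\qquad\quad \Delta^{j+1}_{sa}=D^\sigma_{sa}\varphi^j\quad(s\notin N_1\cup\dots\cup N_j).$$

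The cascade ends at the first empty $N_j$. We call $\sigma$ **novelty-averse** if none of its gaps is negative.

The first level does not depend on $\sigma$. The condition $\Delta^{j+1}\ge0$ says that $\sigma$ is optimal for the reward $-\varphi^j$ when the actions on $N_1\cup\dots\cup N_j$ are frozen. It is also the first-order condition for *minimizing* the coverage $\sum_{s\in N_j}\kappa_s\log d_s$ over the remaining choices.

### 3.3 Generic Start Distributions

Call $\mu$ **generic** if, in the cascade of every $\sigma$, a gap $\Delta^{j+1}_{sa}$ is zero only when $D^\sigma_{sa}$ vanishes on $N_j$.

Almost every $\mu$ is generic. Indeed, $D^\sigma_{sa}$ does not depend on $\mu$, and $d^\sigma$ is an invertible linear image of $\mu$. An exceptional $\mu$ thus solves one of finitely many nontrivial homogeneous rational equations $\sum_{s'\in N}\kappa_{s'}D^\sigma_{sa}(s')/d^\sigma_{s'}=0$. Genericity places no condition on rewards or transitions, so it removes no ties between optimal actions.

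## 4 The Policy Selected by Policy Gradient

### 4.1 Every Initialization

**Theorem 4.1 (Limit structure, cf. Appendices B and D).** *For every $\mu>0$ and every $\theta_0$, both $\pi_t(\cdot\mid s)$ and $d_s^{\pi_t}$ converge for all $s\in N_1$. Let $B_s$ be the support of the limiting policy at $s$, and let $k_s=|B_s|$. Every limit point $\bar\pi$ of $(\pi_t)$ is optimal, and the following hold.*

1. *Among policies supported within the support of $\bar\pi$, it maximizes*
$$\sum_{s\in N_1}\frac{m_s}{k_s+m_s}\sum_{a\in B_s}\log q^\pi_{sa}.$$
2. *Among policies that agree with $\bar\pi$ on $N_1$, it minimizes*
$$\sum_{s\in N_1}\frac{k_sm_s}{k_s+m_s}\,\frac{d_s^\pi}{d_s^{\bar\pi}}.$$
3. *The loss satisfies $\eta t\,\ell(\theta_t)\to\sum_{s\in N_1}k_sm_s/(k_s+m_s)$.*

*For Lebesgue-almost every $\theta_0$, all $k_s$ equal $1$.*

### 4.2 Synthesis: The Selection Theorem

Define the clocks $T_1=\eta t$, $T_2=\log t$, and $T_{j+1}=\log T_j$ for $j\ge2$.

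**Theorem 4.2 (Selection Theorem, cf. Appendix D).** *Let $\mu$ be generic. For almost every $\theta_0$, the policies $\pi_t$ converge, and there is a novelty-averse $\sigma$ with the following properties.*

1. *If $s\in N_j$, then $\pi_t(\sigma(s)\mid s)\to1$. For $a\neq\sigma(s)$,*
$$\pi_t(a\mid s)=\begin{cases}\dfrac{1+o(1)}{(m_s+1)\,d^\sigma_s\,\Delta^j_{sa}\,T_j},&\Delta^j_{sa}>0,\\[2ex] T_j^{-\kappa_s+o(1)},&\Delta^j_{sa}=0.\end{cases}\tag{1}$$
2. *If $s$ lies in no $N_j$, then $\ell$ does not depend on the logits at $s$, and they never move.*

*Conversely, for every novelty-averse $\sigma$, there is a nonempty open set of initializations from which $\pi_t\to\sigma$ on $\bigcup_jN_j$.*

**Scope Note.** Both theorems are asymptotic and concern tabular policies with exact gradients. For nongeneric $\mu$, or for initializations in the exceptional null set, we claim only Theorem 4.1.

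### 4.3 Two Examples

**A fork.** A root $o$ has two actions, leading to states $x$ and $y$. Each of these has one free and one penalized action, and both lead to a sink. All other rewards are zero, so both actions at $o$ are optimal.

If $\mu_x>\mu_y+\gamma\mu_o$, then $d_x^\pi>d_y^\pi$ for every policy. By Theorem 4.1(2), PG chooses $x$ from every initialization. This holds even when the penalty at $x$ is far larger than the penalty at $y$.

**A chain.** Take states $s_0,\dots,s_n$ and a sink, with $\mu$ uniform. The action *stop* leads to the sink. The action *go* leads from $s_j$ to $s_{j-1}$, and from $s_0$ to the sink with reward $-1$. All other rewards are zero.

Each $D^\sigma_{sa}$ has constant sign on the chain, so $\mu$ is generic. The only novelty-averse policy on the chain always stops, and it has $N_{j+1}=\{s_j\}$. For almost every initialization, (1) gives

$$\pi_t(\textit{go}\mid s_j)\sim\frac1{\gamma\,\log^{(j)}t}\qquad(1\le j\le n),$$

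where $\log^{(j)}$ is the $j$-fold logarithm. Meanwhile $\ell(\theta_t)\sim1/(2\eta t)$.

## 5 Concluding Insights

Policy gradient keeps selecting among optimal policies after its value has essentially converged. Its residual errors act as a penalty on unfamiliar states, and this suffices to remove all randomness that affects the objective. No sampling noise is needed.

### 5.1 Testable Predictions

From a random initialization with a density, exact tabular PG has three signatures.

1. **A loss constant given by counting.** The product $\eta t\,\ell$ tends to $\sum_{s\in N_1}m_s/(m_s+1)$, whatever the sizes of the gaps.
2. **Correct alternatives outlive mistakes.** On $N_1$, discarded optimal actions decay as $t^{-m_s/(m_s+1)+o(1)}$, while suboptimal actions decay as $1/t$.
3. **Reweighting changes the solution.** Changing $\mu$ leaves the optimal set unchanged but can change the policy selected, as in the fork.

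## References

- Agarwal, Kakade, Lee and Mahajan (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*.
- Bowen and Ruelle (1975). The ergodic theory of Axiom A flows. *Inventiones Mathematicae*.
- Chen, Šiška and Szpruch (2026). Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.
- Hu, Ji and Telgarsky (2022). Actor-critic is implicitly biased towards high entropy optimal policies. *ICLR*.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming*.
- Li, Wei, Chi and Chen (2021). Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
- Liu, Li and Wei (2024). Elementary analysis of policy gradient methods. arXiv:2404.03372.
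- Mei, Xiao, Szepesvári and Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Müller and Çaycı (2024). Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. Preprint.
- Robertson, Chu, Dai, Schuurmans, Szepesvári and Mei (2025). REINFORCE converges to optimal policies with any learning rate. *NeurIPS*.
- Ruiz Luyten and van der Schaar (2026). The reasoning–creativity trade-off: Toward creativity-driven problem solving. arXiv:2601.00747.
- Soudry, Hoffer, Nacson, Gunasekar and Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Wang, Chen, Li and Ding (2026). Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945.

## Appendix A: Foundations

### A.1 Conventions and identities

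A superscript $+$ marks a value at time $t+1$, and *late* means for all sufficiently large $t$. The letters $c,C$ denote positive constants, and $b$ denotes a state–action pair.

Put $\lambda_1=\eta$ and $\lambda_{j+1}=\lambda_j/T_j$. Then $T_j^+-T_j\sim\lambda_j$ and $\log T_j^+-\log T_j\sim\lambda_{j+1}$.

For any reward vector $r$ with advantage function $\mathrm{Adv}^\pi$, the policy gradient formula (Agarwal et al., 2021) and the performance difference lemma (Kakade and Langford, 2002) state that

$$\frac{\partial\langle r,q\rangle}{\partial\theta_{sa}}=q_{sa}\mathrm{Adv}^\pi_{sa},\qquad \langle r,q^{\pi'}-q^\pi\rangle=\sum_{s,a}q^{\pi'}_{sa}\mathrm{Adv}^\pi_{sa}.\tag{2}$$

In particular $\ell=\sum_bq_b\Delta^1_b$, and PG conserves $\sum_a\theta_{sa}$ at each state.

The resolvent identity gives

$$R_{\pi'}-R_\pi=R_{\pi'}\Bigl[\sum_a\pi'_{sa}D^\pi_{sa}\Bigr]_{s\in\mathcal S},\qquad d^{\pi'}-d^\pi=\sum_bq_b^{\pi'}D_b^\pi.\tag{3}$$

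Differentiating, and using $\sum_a\pi_{sa}D^\pi_{sa}=0$, we obtain

$$\frac{\partial\log q_{s'a'}}{\partial\theta_{sa}}=\mathbf 1_{s=s'}(\mathbf 1_{a=a'}-\pi_{sa})+\frac{q_{sa}D^\pi_{sa}(s')}{d_{s'}}=\mathbf 1_{(s,a)=(s',a')}+O(\pi_{sa}).\tag{4}$$

This is a smooth function of $\pi$ on the closed set of policies. Hence every derivative of $\log q_b$ is bounded and extends continuously to boundary policies. Every derivative of $q_b$ is $O(q_b)$.

**Lemma A.1 (Switching).** *If $\pi'$ uses only pairs $b$ for which $D^\pi_b$ vanishes on $U\subseteq\mathcal S$, then $d^{\pi'}=d^\pi$ on $U$, and $D^{\pi'}_b=D^\pi_b$ on $U$ for all $b$.*

*Proof.* By (3), the columns of $R_{\pi'}$ and $R_\pi$ indexed by $U$ agree. On $U$ we then have $D^{\pi'}_{sa}=D^\pi_{sa}-\sum_{a'}\pi'_{sa'}D^\pi_{sa'}=D^\pi_{sa}$. ∎

### A.2 No stalling

**Lemma A.2.** *Let $x_a^+-x_a=h_t\,\mathrm{softmax}(x)_a\,g_{t,a}$, where $h_t\ge0$ and $g_t$ are bounded, $\sum_th_t=\infty$, and $\sum_ax_a$ is conserved. Then $\liminf_tg_{t,a}\le0$ for every $a$.*

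*Proof.* Let $Z=\sum_ae^{x_a}$. Since the steps are bounded, the increment of $e^{-x_a}$ is $-h_tg_{t,a}/Z_t$ times a factor in $[c,C]$.

If $\liminf g_{t,a}>0$ for some $a$, positivity of $e^{-x_a}$ forces $\sum h_t/Z_t<\infty$. Then every coordinate of $x$ is bounded below, and by conservation also above. So $Z$ is bounded, which contradicts $\sum h_t=\infty$. ∎

This recovers the known fact that $\ell(\theta_t)\to0$ for every $\eta$ (Liu et al., 2024). Indeed, $\sum_a\pi_{sa}e^{\eta q_{sa}\mathrm{Adv}_{sa}}\mathrm{Adv}_{sa}\ge0$, so $V^{\pi_t}$ increases to a limit $V_\infty\le V^\star$. Lemma A.2 gives $r_{sa}+\gamma P_{sa}V_\infty\le V_\infty(s)$ for all pairs, so $V_\infty=V^\star$.

## Appendix B: One Level of the Cascade

### B.1 Setting and statement

Fix $j$, and write $\lambda=\lambda_j$ and $T=T_j$. Suppose $\pi_t$ tends to a deterministic $\sigma$ on a set $U$. Let $x$ denote the logits on $F=\mathcal S\setminus U$.

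Let $I\subset F\times\mathcal A$ be nonempty, with sections $I_s\neq\mathcal A$. Put $m_s=|I_s|$ and $N=\{s:m_s>0\}$. Assume that $\pi_{t,b}\to0$ for $b\in I$ and that, for constants $\Delta_b>0$,

$$x^+-x=-\lambda\sum_{b\in I}(\Delta_b+o(1))\,\nabla_xq_b(\theta_t).\tag{5}$$

Let $\hat q(x)$ be the occupancy of the policy equal to $\sigma$ on $U$ and to $\mathrm{softmax}(x)$ on $F$. Put $L=\sum_{b\in I}\Delta_b\hat q_b$ and $\xi_b=\nabla\log\hat q_b$.

For $s\in N$, let $B_s=\{a:\inf_t\pi_{t,sa}>0\}$, and let $B$ be the set of all these pairs. Put $k_s=|B_s|$ and $\nu_s=k_s/(k_s+m_s)$, and write $\nu_b=\nu_s$ for $b=(s,a)$. Define

$$v_b=\begin{cases}\nu_b,&b\in I,\\ \nu_b-1,&b\in B,\\0,&\text{otherwise,}\end{cases}\qquad \Phi=\sum_{b\in B}(1-\nu_b)\log\hat q_b,\qquad H=\sum_bv_b\,\xi_b\xi_b^\top .$$

**Proposition B.1.** *Let $\bar\pi$ denote any limit point of $(\pi_t)$.*

*(a) The occupancies $q_{sa}$ converge for $s\in N$, with limiting support $B$. The policy $\bar\pi$ maximizes $\Phi$ among policies supported within its support.*

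*(b) We have $Tq_b\Delta_b\to\nu_b$ on $I$, and $x^+-x=-(\lambda/T)(v+o(1))$. For $s\in N$ and $a\notin I_s\cup B_s$, we have $\pi_{t,sa}=T^{-(1-\nu_s)+o(1)}$.*

*(c) Let $\varphi_s=m_s\nu_s/d_s^{\bar\pi}$ on $N$, and $\varphi_s=0$ elsewhere. For $s\in F\setminus N$, the number $\Gamma_{sa}=D^{\bar\pi}_{sa}\varphi$ is nonnegative and independent of $\bar\pi$. It vanishes if $\bar\pi_{sa}>0$.*

*(d) We have $T\nabla^2L-H\to0$ and $H^+-H=o(\lambda/T)$. At late times, $H$ has no eigenvalue in $(0,\frac12\min_s\nu_s)$.*

*(e) If $H(\bar\pi)\succeq0$, then all $k_s=1$, and $D_b^{\bar\pi}$ vanishes on $N$ whenever $\bar\pi_b>0$.*

### B.2 Normalized time

Put $\Psi=\log L$, $w_b=\Delta_b\hat q_b/L$, and $h=\lambda L\to0$. The first two derivatives of $\Psi$ are bounded. By (4) and (5),

$$x^+-x=-h(\nabla\Psi+o(1)),\qquad x_b^+-x_b=\begin{cases}-hw_b(1+o(1)),&b\in I,\\O(h\pi_b),&b\notin I.\end{cases}\tag{6}$$

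For $b\in I$ we used $\pi_b=O(Lw_b)$. Since $\partial_b\Psi=w_b+o(1)$ on $I$ and $\sum w_b=1$, at late times we have $-Ch\le\Psi^+-\Psi\le-ch$. As $\Psi\to-\infty$, the normalized time $\tau_t=\sum_{t'<t}h_{t'}$ diverges.

### B.3 Each action survives or dies

Fix $s\in N$. Let $M=\max_{a\notin I_s}x_{sa}$, so that $M=\log\sum_ae^{x_{sa}}+O(1)$. Let $w_s=\sum_{a\in I_s}w_{sa}$.

For late $t<t'$, put $\zeta=\tau_{t'}-\tau_t$. Let $\Omega\ge0$ be the decrease of $\sum_{a\in I_s}x_{sa}$ over this window. By (6), $\Omega$ is within a factor two of the sum of $hw_s$ over the window. We claim that

$$\Omega/|\mathcal A|-C\log(2+\zeta)\ \le\ M_{t'}-M_t\ \le\ \Omega+C\log(2+\zeta).\tag{7}$$

To see this, set $Y=C_1\log(2+\zeta)$ and $z=M_t-Y$, and follow $G=\sum_{a\notin I_s}(x_{sa}-z)_+$. It satisfies $(M-z)_+\le G\le|\mathcal A|(M-z)_+$.

By conservation, an increment of $G$ equals the corresponding increment of $\Omega$, up to the movement of logits below $z+1$. While $G>0$, (6) bounds this error by $Che^{z-M}\le Che^{-G/|\mathcal A|}$. Choose $C_1$ so large that $Y\geq2$ and $C\zeta e^{-(Y-1)/|\mathcal A|}\le1$ for all $\zeta$. Induction then gives $G\ge Y-1$ throughout the window, and $|G_{t'}-G_t-\Omega|\le1$. Since $Y\le G_t\le|\mathcal A|Y$, (7) follows.

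For $a\in I_s$ we have $\log w_{sa}=x_{sa}-M-\Psi+O(1)$. Hence over a window, $\log w_s$ increases by at least

$$c\zeta-C\log(2+\zeta)-2\Omega .$$

Cut time into windows with $\zeta\in[\zeta_0,\zeta_0+1]$, where $\zeta_0$ is so large that the first two terms total at least $3$. Each step changes $\log w_s$ by $O(h)$. A window starting with $w_s$ small enough therefore has $\Omega\le1$, and it increases $w_s$. Thus $\inf_tw_s>0$.

Now $\Omega\ge c\zeta$, so (7) gives $M_{t'}-M_t\ge c\zeta-C$. Consequently,

$$M_t\to\infty,\qquad\sum_{t'\ge t}h_{t'}e^{-M_{t'}}\le Ce^{-M_t}.$$

For $a\notin I_s$, the increment of $e^{-x_{sa}}$ is $O(he^{-M})$ by (6), so $e^{-x_{sa}}$ converges. If its limit is zero, then $e^{-x_{t,sa}}\le Ce^{-M_t}$, and $a\in B_s$. Otherwise $x_{sa}$ converges, and $\pi_{t,sa}\to0$. So every action outside $B_s$ dies, and $k_s\ge1$.

### B.4 A Lyapunov function: proof of (a) and (b)

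Let $K=\sum_sm_s\nu_s$. The vector $v$ sums to zero at each state, and $|v|^2=K$. Hence $\langle v,x\rangle=\sum_bv_b\log\hat q_b$, and

$$E:=K\Psi-\langle v,x\rangle=-\sum_{b\in I}\nu_b\log w_b+\Phi+\text{const}.$$

This is bounded below along the orbit.

By (4) and Section B.3, $\langle v,\xi_b\rangle\to\nu_b+(1-\nu_b)=1$ for $b\in I$. The terms containing $D$ disappear because $v$ is constant on each $B_s$ and $\sum_a\pi_{sa}D^\pi_{sa}=0$. Thus $\langle v,\nabla E\rangle\to0$, and (6) gives

$$E^+-E=-h\bigl(|\nabla E|^2/K+o(1)\bigr).\tag{8}$$

Consider a subsequence along which $\nabla E\to0$ and $\pi_t\to\bar\pi$. The coordinates in $I$ give $Kw_b\to\nu_b$. Since $\nabla E-\nabla\Phi=\sum_{b\in I}(Kw_b-\nu_b)\xi_b$, we get $\nabla\Phi(\bar\pi)=0$.

Define the reward $\tilde r_b=(1-\nu_b)/q^{\bar\pi}_b$ on $B$, and zero elsewhere. By (2), its advantage vanishes on the support of $\bar\pi$. So $\langle\tilde r,q^{\pi}-q^{\bar\pi}\rangle=0$ for every $\pi$ supported there. By concavity in $q$, the policy $\bar\pi$ maximizes $\Phi$ among these policies. By strict concavity, $(q_b^{\bar\pi})_{b\in B}$ is determined by the support of $\bar\pi$. The limits of $E$ along such subsequences therefore lie in a finite set $\mathcal V$.

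By compactness and (8), $E$ decreases at all late times at which it lies outside a given neighborhood of $\mathcal V$. Its increments tend to zero. So $E$ is bounded above, and it crosses any closed interval disjoint from $\mathcal V$ upward only finitely often. Hence $E$ converges.

If $|\nabla E|\ge c$ infinitely often, then Lipschitz continuity and (8) would give infinitely many decreases of $E$ by a fixed amount. Thus $\nabla E\to0$.

The description above now applies to every limit point. The sequence $(q_b)_{b\in B}$ has finitely many limit points and vanishing increments, so it converges. This proves (a).

Since $\nabla\Psi\to v/K$, the increment of $1/L$ is $\lambda(1/K+o(1))$. Hence $TL\to K$. Together with $Kw_b\to\nu_b$ and (6), this gives the first two claims of (b). Summing gives $x_t=-(v+o(1))\log T$, and with it the third.

### B.5 The next level: proof of (c)

For $s\in F\setminus N$, (4) gives

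$$0=\partial_{sa}\Phi(\bar\pi)=q^{\bar\pi}_{sa}D^{\bar\pi}_{sa}\varphi .$$

All limit points agree on $U\cup N$. By (3), two limit points with the same support therefore have the same $R_{\bar\pi}\varphi$. So $R_{\pi_t}\varphi$ has finitely many limit points and vanishing increments, and it converges to some $J$.

It follows that $D^{\pi_t}_{sa}\varphi\to\gamma P_{sa}J-J_s=\Gamma_{sa}$. By (4), (5) and (b),

$$x_{sa}^+-x_{sa}=-(\lambda/T)\,q_{sa}(\Gamma_{sa}+o(1)).$$

Lemma A.2 yields $\Gamma_{sa}\ge0$.

### B.6 Curvature: proof of (d) and (e)

Since $\sum_bv_b\log\hat q_b$ is linear in $x$, we have $\sum_{b\in I}\nu_b\nabla^2\log\hat q_b=\nabla^2\Phi$. By (b),

$$T\nabla^2L=\sum_{b\in I}\nu_b\xi_b\xi_b^\top+\nabla^2\Phi+o(1)=H+\nabla^2\langle\tilde r,\hat q\rangle+o(1).$$

For each limit point $\bar\pi$, (2) writes $\langle\tilde r,\hat q\rangle$ as a constant plus a combination of those $\hat q_b$ with $\bar\pi_b=0$. Their Hessians vanish as $\pi_t\to\bar\pi$. This proves $T\nabla^2L-H\to0$.

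The softmax Jacobian applied to $v$ tends to zero, so by (b) the policy on $F$ moves by $o(\lambda/T)$ per step. The same then holds for $H$, which is a smooth function of that policy.

The matrix $H$ has at most $|I|$ positive eigenvalues. On vectors $\delta$ supported on $I$, its quadratic form is $\sum_{b\in I}\nu_b\delta_b^2+o(|\delta|^2)$, by (4). The min–max principle completes (d).

At $\bar\pi$, (4) shows that changing the coordinates of $\delta$ in $I$ can make $\langle\xi_b,\delta\rangle=0$ for all $b\in I$ without changing $\langle\xi_b,\delta\rangle$ for $b\in B$. So $H(\bar\pi)\succeq0$ forces $\xi_b=0$ on $B$.

Now $\xi_{sa}-\xi_{sa'}$ is the gradient of the log-ratio $x_{sa}-x_{sa'}$, which is nonzero for $a\ne a'$. Hence $k_s=1$. The claim about $D^{\bar\pi}$ follows from (4) on $F\setminus N$. On $U\cup N$ it holds because $\bar\pi$ is deterministic there. ∎

## Appendix C: Escape from Saddles at Infinity

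Let $\Xi:\mathbb R^n\to\mathbb R^n$ be $C^1$. Split $\mathbb R^n=\mathbb F\oplus\mathbb S$ orthogonally into fast and slow coordinates, allowing $\mathbb F=\{0\}$. Let $H$ be a continuous field of symmetric operators on $\mathbb S$. Fix $v\in\mathbb S$, points $f_t\in\mathbb F$, and steps $h_t\in(0,\varepsilon]$ for $t\ge t_0$ with $\sum h_t=\infty$.

**Lemma C.1.** *Given $n,c,C$, the following holds for all small enough $\rho$ and then all small enough $\varepsilon$. Let $X$ be the set of points $\theta_{t_0}$ whose orbits $\theta_{t+1}=\Xi(\theta_t)$ satisfy these conditions for all $t\ge t_0$:*

- **(E1)** *$|\theta_t^{\mathbb F}-f_t|\le\varepsilon$ and $|\theta^{\mathbb S}_{t+1}-\theta^{\mathbb S}_t+h_tv|\le\varepsilon h_t$.*
- **(E2)** *On the closed ball of radius $2\rho$ about $\theta_t$,*
$$D\Xi=\mathrm{Id}-h_t\begin{pmatrix}\Lambda&\Theta\\\Theta^\top&M\end{pmatrix},\qquad \tfrac1\varepsilon\mathrm{Id}\preceq\Lambda\preceq\tfrac1{2h_t}\mathrm{Id},\quad\|\Theta\|\le C,\quad\|M-H(\theta_t)\|\le C\rho .$$
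- **(E3)** *$\|H(\theta_t)\|\le C$ and $\|H(\theta_{t+1})-H(\theta_t)\|\le\varepsilon h_t$. The operator $H(\theta_t)$ has no eigenvalue in $(0,c)$, and has an eigenvalue at most $-c$.*

*Then $X$ has Lebesgue measure zero.*

*Proof.* The set $X$ is closed. Implied constants below depend only on $n,c,C$. Choose a small $\alpha$, then $\rho\ll\alpha$, then $\varepsilon\ll\rho^2$.

Let $\Pi_t$ project onto the positive eigenspaces of $H(\theta_t)$. By the spectral gap, it is a Lipschitz function of $H(\theta_t)$. Define the cone

$$\mathcal K_t=\bigl\{\delta:\ |\delta^{\mathbb F}|\le\rho|\delta^{\mathbb S}|,\ \ |\Pi_t\delta^{\mathbb S}|\le\alpha|\Pi_t^\perp\delta^{\mathbb S}|\bigr\}.$$

**Invariance.** Let $\delta\in\mathcal K_t$, and let $\delta_+$ be its image under any average of matrices from (E2). Then

$$|\delta_+^{\mathbb F}|\le\bigl(\rho-h_t\rho/\varepsilon+Ch_t\bigr)|\delta^{\mathbb S}|,\qquad\delta_+^{\mathbb S}=(\mathrm{Id}-h_tH(\theta_t))\delta^{\mathbb S}+O(h_t\rho|\delta^{\mathbb S}|).\tag{9}$$

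Since $\|\Pi_{t+1}-\Pi_t\|=O(\varepsilon h_t)$, it follows that

$$|\Pi_{t+1}\delta_+^{\mathbb S}|\le(1-ch_t)|\Pi_t\delta^{\mathbb S}|+O(h_t\rho|\delta^{\mathbb S}|),\qquad|\Pi^\perp_{t+1}\delta_+^{\mathbb S}|\ge|\Pi_t^\perp\delta^{\mathbb S}|-O(h_t\rho|\delta^{\mathbb S}|).$$

Our choice of constants gives $\delta_+\in\mathcal K_{t+1}$.

**Slices.** Cover $X$ by countably many bounded Borel pieces, on each of which $\Pi_{t_0}$ is within $\alpha/4$ of a fixed orthogonal projector. The kernel of that projector in $\mathbb S$ has dimension $p\ge1$ and lies in $\mathcal K_{t_0}$.

Let $Y$ be the intersection of a piece with a translate of this kernel. By Fubini's theorem, it suffices to show that its $p$-dimensional measure $\mathcal H^p(Y)$ is zero. Let $Y_t$ be its image at time $t$, and put $\tau=\sum_{t_0\le t'<t}h_{t'}$.

**Volume grows.** The tangent $p$-plane stays in the cone. The orthogonal projector onto its image in $\mathbb S$ is thus within $O(\alpha)$ of $\Pi_t^\perp$. By (9), one step increases the logarithm of projected $p$-volume by

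$$-h_t\operatorname{tr}\bigl(H(\theta_t)\Pi_t^\perp\bigr)+O(h_t\alpha)\ \ge\ ch_t/2 .$$

So the $p$-dimensional Jacobian of $Y\to Y_t$ is at least $e^{c\tau/2}$.

**The image cannot fold.** Let $\delta_t$ be the difference of two orbits from $Y$. We claim that $|\delta_t|\le2\rho$ implies $\delta_t\in\mathcal K_t$, with the cone taken along the first orbit. This holds at $t_0$. For $t>t_0$ there are two cases.

- If $|\delta_t|<\rho$, then $|\delta_{t-1}|\le2\rho$ by (E1). Induction and invariance apply.
- If $\rho\le|\delta_t|\le2\rho$, then (E1) gives $|\delta_t^{\mathbb F}|\le2\varepsilon$, and the two slow increments differ by at most $2\varepsilon h_t$. By (E2), $|H(\theta_t)\delta_t^{\mathbb S}|=O(\rho|\delta_t^{\mathbb S}|)$. The spectral gap puts $\delta_t$ in the cone.

The map $Y\to Y_t$ is also injective. Indeed, $\delta_t=0$ implies $|\delta_{t-1}|\le2\rho$, and averages of the matrices in (E2) are invertible.

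By (E2), the projectors at points of $Y_t$ in a ball of diameter $\rho$ differ by $O(\rho)$. The claim therefore shows that, within such a ball, $Y_t$ is a Lipschitz graph over a subset of a $p$-plane, with a uniform constant. By (E1), the diameter of $Y_t$ grows at most linearly in $\tau$. The area formula now gives

$$e^{c\tau/2}\,\mathcal H^p(Y)\le\mathcal H^p(Y_t)\le C_{Y,\rho}(1+\tau)^n .$$

Letting $t\to\infty$ proves $\mathcal H^p(Y)=0$. ∎

## Appendix D: Proofs of the Main Theorems

If $N_1=\emptyset$, then $\ell\equiv0$ and both theorems are trivial. Otherwise, Proposition B.1 applies with $j=1$, $U=\emptyset$ and $I=I_1$. This proves parts 1–3 of Theorem 4.1, where part 2 uses (c) and (3). The last assertion of that theorem is the case $j=1$ of Section D.2, which does not use genericity.

### D.1 Eliminating the settled states

Let $\mu$ be generic, let $\sigma$ be a deterministic optimal policy, and let $j\ge2$. Put $U=N_1\cup\dots\cup N_{j-1}$, and let $D_b$ be the restriction of $D^\sigma_b$ to $U$. Genericity gives the following implication:

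$$s\notin N_1\cup\dots\cup N_i\ \text{ and }\ (s,a)\notin I_{i+1}\quad\Longrightarrow\quad D^\sigma_{sa}=0\ \text{ on }N_1\cup\dots\cup N_i.\tag{10}$$

For $\pi$ close to $\sigma$ on $U$, define $y\in\mathbb R^U$ by

$$y_s=\sum_a\pi_{sa}\bigl(\Delta^1_{sa}+D_{sa}y\bigr).\tag{11}$$

Write this as $y=p+Wy$. The matrix $W$ is small because $D_{s\sigma(s)}=0$. So $y$ is well defined, and it depends only on the logits on $U$. Put

$$g_b=\Delta_b^1\quad(b\in I_1),\qquad g_b=\sum_{s\in N_{i-1}}D_b(s)\,y_s\quad(b\in I_i,\ 2\le i\le j).$$

By (3) and (10), $d_U(\mathrm{Id}-W)=d_U^\sigma+\sum_{b\in I_j}q_bD_b$. Since $\ell=d_Up$, we obtain the exact formula

$$\ell=d^\sigma_U\,y+\sum_{b\in I_j}g_b\,q_b.\tag{12}$$

Now suppose that, for every $i<j$,

$$|\pi_b|=O(1/T_i)\ \text{ on }I_i,\qquad|\pi_{sa}|=O(T_i^{-1/4})\ \text{ for }s\in N_i,\ a\ne\sigma(s).\tag{13}$$

Let $Y_i=\max_{s\in N_i}|y_s|$ and $Y_0=1$. By (10) and (11),

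$$Y_i\le CY_{i-1}/T_i+CT_i^{-1/4}\max_{i'\ge i}Y_{i'} .$$

Downward induction gives $Y_i\le CY_{i-1}/T_i$ at late times. Hence $Y_i=O(\lambda_{i+1})$, and

$$y_s=\sum_{a:(s,a)\in I_i}\pi_{sa}\,g_{sa}+O\bigl(\lambda_{i+1}T_i^{-1/4}\bigr)\qquad(s\in N_i).\tag{14}$$

These estimates use only absolute values, so they also hold for complex logits.

### D.2 Induction over the levels

Say that an orbit satisfies $(\mathrm S_j)$ if there is a deterministic optimal $\sigma$ such that:

- its gaps $\Delta^1,\dots,\Delta^j$ are nonnegative;
- the asymptotics (1) hold on $N_1,\dots,N_{j-1}$;
- $\pi_{t,b}\to0$ for $b\in I_j$.

Every orbit satisfies $(\mathrm S_1)$. We show that, outside a null set of initializations, $(\mathrm S_j)$ with $N_j\ne\emptyset$ implies $(\mathrm S_{j+1})$.

**Step 1: Proposition B.1 applies.** This is already known for $j=1$. For $j\ge2$, (1) implies (13) because $\kappa_s\ge1/2$. Upward induction in (14) gives

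$$\eta g_b\sim\lambda_i\Delta^i_b\quad(b\in I_i,\ i\le j),\qquad\eta y_s\sim\lambda_{i+1}\varphi_s^i\quad(s\in N_i,\ i<j).$$

Differentiating (12) in the logits outside $U$ gives (5) with $I=I_j$ and $\Delta=\Delta^j$.

**Step 2: almost every orbit has a limit point with $H(\bar\pi)\succeq0$.** Suppose an orbit has none. By compactness, the least eigenvalue of $H$ is at most $-c$ at late times, for some rational $c\in(0,\frac12\min_s\nu_s)$. We verify the hypotheses of Lemma C.1 with $\Xi(\theta)=\theta-\eta\nabla\ell(\theta)$ and $h_t=\lambda_{j+1}$.

For $b=(s,a)\in I_1\cup\dots\cup I_{j-1}$, put $u_b=\theta_{sa}-\theta_{s\sigma(s)}$. Let $\mathbb S=\ker u$ and $\mathbb F=\mathbb S^\perp$. The space $\mathbb S$ contains all the coordinates $x$, and we extend $v$ and $H$ to it by zero.

Condition (E3) follows from Proposition B.1(d). For $j=1$ we have $\mathbb F=\{0\}$. Then (E1) and (E2) follow from (b), (d) and $\nabla^3\ell=O(\ell)$.

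Now let $j\ge2$. On a complex polydisc of small fixed radius about $\theta_t$, every probability changes by a factor close to one. So $R_\pi$ stays bounded and (13) persists.

Define $y^\circ(u)$ and $g^\circ(u)$ recursively from (14) and the definition of $g$, by dropping the error and replacing $\pi_b$ with $e^{u_b}$. Upward induction gives $y-y^\circ=O(\lambda_{i+1}T_i^{-1/4})$ on $N_i$. This is $o(\lambda_{j+1})$, because $T_{i+1}\cdots T_j=o(T_i^{1/4})$. Also, $q_b-\hat q_b=o(1/T_j)$ on $I_j$. Uniformly on the polydisc, (12) therefore becomes

$$\ell=d_U^\sigma\,y^\circ(u)+\sum_{b\in I_j}g^\circ_b(u)\,\hat q_b(x)+o(\lambda_{j+1}),\tag{15}$$

and the middle term is $O(\lambda_{j+1})$. By Cauchy's estimates, the bounds on the last two terms also hold for their first three derivatives on a smaller polydisc.

The first term of (15) is constant along $\mathbb S$. Hence $\|\Theta\|\le C$, and Proposition B.1(d) gives $\|M-H\|\le C\rho$ at late times. The slow increment is $-h_t(v+o(1))$ by (15) and Proposition B.1(b). By (1), for $b\in I_i$ the quantity $u_b+\log T_i$ tends to a constant determined by $\sigma$. This gives (E1).

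It remains to bound $\Lambda$. The first term of (15) is a linear combination of monomials $e^{u_{b_1}+\dots+u_{b_i}}$, with $b_l\in I_l$ and $i<j$. Each has size $O(\lambda_{i+1})$. On a small real ball about $\theta_t$, its Hessian in $u$ has the following entries.

- For $b=(s,a)\in I_i$, the diagonal entry is $d_s^\sigma e^{u_b}g^\circ_b+O(\lambda_{i+2})$. By Step 1, this is at least a constant times $\lambda_{i+1}$.
- Entries between distinct pairs of the same level are zero.
- Entries between levels $i<i'$ are $O(\lambda_{i'+1})=o(\sqrt{\lambda_{i+1}\lambda_{i'+1}})$.

After diagonal rescaling, we see that the least eigenvalue is at least a constant times $\lambda_j=h_tT_j$. So the least eigenvalue of $\Lambda$ tends to infinity, while $h_t\Lambda\to0$. This completes (E2).

The constants depend only on the problem data and on $(\sigma,B,c)$. So at some time $t_0$ the orbit lies in one of countably many null sets from Lemma C.1.

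Finally, $\Xi$ is real-analytic, and $\det D\Xi\not\equiv0$ because $\nabla^2\ell=O(\ell)\to0$ along orbits. It is thus a local diffeomorphism outside a null set, so preimages of null sets are null. This proves Step 2.

**Step 3: passing to the next level.** Take a limit point $\bar\pi$ with $H(\bar\pi)\succeq0$. By Proposition B.1(e), all $k_s=1$. Let $\sigma'$ be a deterministic policy supported within the support of $\bar\pi$.

The policy $\sigma'$ is optimal, equals $\sigma$ on $U$, and avoids $I_j$. By (10) and Lemma A.1, it has the same visitation on $U$ and the same gaps $\Delta^1,\dots,\Delta^j$ as $\sigma$.

By Proposition B.1(e) and Lemma A.1, we also have $d^{\sigma'}=d^{\bar\pi}$ and $D^{\sigma'}=D^{\bar\pi}$ on $N_j$. So the next gaps of $\sigma'$ are $\Delta^{j+1}=\Gamma\ge0$. By Proposition B.1(c), every limit point vanishes on $I_{j+1}$. Proposition B.1(b), with $k_s=1$, gives (1) on $N_j$. Thus $(\mathrm S_{j+1})$ holds with $\sigma'$.

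**Termination.** The sets $N_j$ are disjoint, so we reach $N_j=\emptyset$ for some $j\le|\mathcal S|+1$. The current $\sigma$ is then novelty-averse. By (12), on a nonempty open set $\ell$ depends only on the logits on $U$. By analyticity, this holds everywhere. This proves the direct part of Theorem 4.2.

### D.3 Every novelty-averse policy attracts an open set

Let $\sigma$ be novelty-averse with $J$ nonempty levels, and apply Section D.1 with $j=J+1$. Then $\ell=d^\sigma_Uy$ and $d_U=d_U^\sigma(\mathrm{Id}-W)^{-1}$. Differentiating (11) gives

$$\partial\ell/\partial\theta_{sa}=q_{sa}\bigl(\Delta^1_{sa}+D_{sa}y-y_s\bigr)\qquad(s\in U).\tag{16}$$

For $(s,a)\in I_i$, put

$$z_{sa}=\log\bigl((m_s+1)\,d^\sigma_s\,\Delta^i_{sa}\,T_i\,\pi_{sa}\bigr),$$

and let $z_s\in\mathbb R^{m_s}$ collect these numbers. Choose $0=\alpha_0<\alpha_1\ll\dots\ll\alpha_J\ll1$. Let $\mathcal T_t$ be the set of $\theta$ such that, for every $i$ and every $s\in N_i$,

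$$|z_s|_2<\alpha_i,\qquad\pi_{sa}<T_i^{-1/4}\ \text{ whenever }a\neq\sigma(s)\text{ and }(s,a)\notin I_i .$$

At late times this set is open and nonempty, and (13) holds on it.

Fix $s\in N_i$. By (14) and upward induction, uniformly on $\mathcal T_t$,

$$\eta g_{sa}=\lambda_i\Delta^i_{sa}\bigl(1+O(\alpha_{i-1})+o(1)\bigr)\qquad((s,a)\in I_i).$$

So (16) gives, for these pairs,

$$\theta_{sa}^+-\theta_{sa}=-\frac{\lambda_{i+1}}{m_s+1}\bigl(e^{z_{sa}}+O(\alpha_{i-1})+o(1)\bigr).$$

By (10) and (16), every other logit with $a\ne\sigma(s)$ moves by $o(\lambda_{i+1})$. Conservation determines the increment of $\theta_{s\sigma(s)}$. The log-normalizer at $s$ has the same increment up to $o(\lambda_{i+1})$. Adding the increment of $\log T_i$, we find

$$z_s^+-z_s=-\frac{\lambda_{i+1}}{m_s+1}\Bigl((\mathrm{Id}+\mathbf 1\mathbf 1^\top)z_s+O(\alpha_i^2+\alpha_{i-1})+o(1)\Bigr).$$

At late times the error in parentheses has norm below $\alpha_i/2$, so $|z_s^+|_2<\alpha_i$.

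For each remaining $a\neq\sigma(s)$, the increment of $\log\pi_{sa}$ is

$$-\lambda_{i+1}\bigl(\kappa_s+O(\alpha_i)+o(1)\bigr)\le-\lambda_{i+1}/3 ,$$

so $T_i^{1/4}\pi_{sa}$ decreases.

Thus $\Xi(\mathcal T_t)\subseteq\mathcal T_{t+1}$ for all $t$ beyond some $t_0$. The update does not depend on time, so every initialization in $\mathcal T_{t_0}$ satisfies $\pi_t\to\sigma$ on $\bigcup_iN_i$. This completes the proof of Theorem 4.2. ∎
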